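# Optimal Fixed-Coefficient Arcs for Monotone Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arc search step leaves the central path along a combination of its derivatives. For lines, ellipses and Taylor polynomials, the coefficients of this combination do not depend on the data of the problem. We determine how much such a step from a central point can guarantee when it uses $k$ derivatives. For strictly feasible monotone linear complementarity problems over a symmetric cone of rank $r\ge2$, the best guaranteed reduction factor of the duality gap is $k^{-(4/\pi+o(1))\arcsin(1/\sqrt r)}$ as $k\to\infty$, uniformly in the cone. Explicit rational arcs attain this rate inside a narrow neighborhood of the path. Two linear programs in one variable show that no arc with fixed coefficients does better, even if it only has to stay feasible. Started near the central path, the resulting algorithm needs at most $\lceil(\pi/4+o(1))\sqrt r\log\varepsilon^{-1}/\log k\rceil$ iterations, each with two factorizations and $k+1$ back-substitutions.

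**Keywords:** linear complementarity problem, symmetric cone, arc search, interior-point methods, weighted polynomial inequalities.

**AMS Subject Classification:** 90C33; 90C51; 41A17.

## 1 Introduction

Consider a Euclidean Jordan algebra (EJA) $(\mathcal V,\circ)$ of dimension $n$ and rank $r\ge2$, with cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Given $q\in\mathcal V$ and a linear map $M$ with $\langle x,Mx\rangle\ge0$ for all $x$, the monotone symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0.\tag{1.1}$$

Interior-point methods for (1.1) go back to Faybusovich [6]. Yang [21, 22] proposed to follow the central path along ellipses instead of lines; see [20] for recent work in this direction. Pirhaji, Zangiabadi, Mansouri and Amin [15] applied the ellipse to (1.1) in the wide neighborhood of Ai and Zhang [1]. Their best bound is $O(\sqrt r\log\varepsilon^{-1})$ iterations, which lines also achieve.

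Curves of higher order have not lowered this bound. Power series steps were studied by Monteiro, Adler and Resende [13], Hung and Ye [8], and Liu and Potra [11], and their worst-case dependence on the rank is at best $\sqrt r$. The recent bound of Ma, Végh and Vladu [12] for sufficient problems also reduces to $\sqrt r$ in the monotone case. Sonnevend [17] suggested exploiting the analyticity of the path by rational extrapolation, while work on analyticity has concentrated on the limit $\mu\to0$ [2, 18].

The ellipse of [15] is one particular recipe for combining two derivatives. This paper asks what the best recipe with $k$ derivatives is, and how far it is guaranteed to go. Let $\rho_k$ be the best factor by which a combination with data-independent coefficients reduces the duality gap, from every central point of every strictly feasible monotone SCLCP, without leaving the cone. With
$$\theta:=2\arcsin(1/\sqrt r),$$
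we prove that
$$\log(1/\rho_k)=(1+o(1))\,\frac{2\theta}{\pi}\log k\qquad(k\to\infty),\tag{1.2}$$
uniformly in $\mathcal V$. If also $\log k=o(\sqrt r)$, the longest guaranteed step is therefore
$$1-\rho_k=\Big(\frac4\pi+o(1)\Big)\frac{\log k}{\sqrt r}.$$

The arcs that attain (1.2) are rational curves, and the one of order two is an ellipse. For $k\approx\sqrt r$ they give an algorithm with $O(\sqrt r\log\varepsilon^{-1}/\log r)$ iterations from a nearly central starting point. To our knowledge this is the first arc search or power series method whose worst-case bound is $o(\sqrt r)$ per digit. We claim no record for arithmetic cost. That cost can be reduced by other means, such as partial updating [9] or, for linear programming, the methods of [10, 23].

Several ingredients are classical. Re-expansion in a conformal variable is a standard method of analytic continuation [3, 19]. The logarithm in our lower bound is the one in the Markov inequality for the weight $e^{-|x|}$ [14]. Repeated constraints were used to bend the central path by Deza, Nematollahi and Terlaky [4].

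Section 2 fixes notation, and Section 3 introduces the arcs and the algorithm. Section 4 analyzes the algorithm. Section 5 proves that the arcs are optimal, and Section 6 contains concluding remarks.

## 2 Preliminaries

We take the following facts from [5]. Write $e$ for the identity, $Q_x$ for the quadratic representation, and $\|x\|_F$ and $\|x\|_2$ for the Frobenius and spectral norms. The order defined by $\mathcal K$ is $\succeq$. The product and the inner product extend bilinearly to the complexification $\mathcal V_{\mathbb C}$. For invertible $a$ and $x$,
$$Q_{Q_ax}=Q_aQ_xQ_a,\qquad (Q_ax)^{-1}=Q_{a^{-1}}x^{-1},\tag{2.1}$$
and the derivative of $x\mapsto x^{-1}$ is $-Q_{x^{-1}}$.

A Jordan frame $c_1,\dots,c_r$ gives an orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$ with $\mathcal V_{ii}=\mathbb Rc_i$. If $a=\sum a_jc_j$, then $Q_a$ acts on $\mathcal V_{ij}$ as multiplication by $a_ia_j$. For $a\succ0$, the map $Q_a$ is a self-adjoint automorphism of $\mathcal K$, and $\|Q_aw\|_F\le\|a\|_2^2\|w\|_F$.

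For $x,s\succ0$ and $\mu>0$, put
$$\delta(x,s,\mu):=\|\mu^{-1}Q_{x^{1/2}}s-e\|_F .$$
A scaling $(x,s,\mu)\mapsto(Q_ax,\,cQ_{a^{-1}}s,\,c\mu)$, with $a\succ0$ and $c>0$, turns (1.1) into another monotone SCLCP and preserves $\delta$. Moreover,
$$|\langle x,s\rangle-r\mu|\le\sqrt r\,\mu\,\delta(x,s,\mu).\tag{2.2}$$

Finally, let $\mathcal T:=\{u\in\mathcal V_{\mathbb C}:\operatorname{Re}u\succ0\}$. For $u\in\mathcal T$ and $A=\operatorname{Re}u$, the spectral theorem gives a Jordan frame and *phases* $\psi_j\in(-\pi/2,\pi/2)$ such that
$$Q_{A^{-1/2}}u=\sum_j(1+i\tan\psi_j)c_j.\tag{2.3}$$
By (2.1), $u^{-1}\in\mathcal T$ and
$$\operatorname{Re}u^{-1}=Q_{A^{-1/2}}\sum_j\cos^2\psi_j\,c_j,\qquad \langle\operatorname{Re}u,\operatorname{Re}u^{-1}\rangle=r-\sum_j\sin^2\psi_j.\tag{2.4}$$

## 3 Central path and its approximation by arcs

Let $F$ be the set of pairs $(x,s)\in\mathcal K\times\mathcal K$ with $s=Mx+q$, and let $F^0$ be the subset with $x,s\succ0$. All problems in this paper satisfy $F^0\ne\emptyset$. For every $\mu>0$ there is then a unique $z(\mu)=(x(\mu),s(\mu))\in F^0$ with $x\circ s=\mu e$, and it depends analytically on $\mu$ [6].

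Put $D:=\mu\,d/d\mu$. A point $z(\mu)+\sum_{j=1}^kb_j\mu^jz^{(j)}(\mu)$ can be written as $p(D)z(\mu)$, where $p$ is a real polynomial with
$$\deg p\le k,\qquad p(0)=1.\tag{3.1}$$
It automatically satisfies $s=Mx+q$.

**Definition 1.** An *arc of order $k$* is a continuous family $p_\alpha$ of polynomials (3.1) with $p_0=1$. It may depend on $\mathcal V$, but not on $M$, $q$ or $\mu$. A polynomial (3.1) is *safe* if $p(D)z(\mu)\in F$ for all monotone SCLCPs over $\mathcal K$ and all $\mu>0$. We set
$$\rho_k:=\inf_{p\text{ safe}}\ \sup_{M,q,\mu}\ \frac{\langle p(D)x(\mu),\,p(D)s(\mu)\rangle}{r\mu}.$$

For example, at a central point the ellipse of [15] with centering parameter $\tau$ is the arc
$$p_\alpha(\lambda)=1-(1-\tau)\sin\alpha\cdot\lambda+(1-\tau)^2(1-\cos\alpha)\,\lambda(\lambda-1).$$
Taylor polynomials in $\mu$, $\sqrt\mu$ or $\log\mu$ are also arcs in this sense.

We now construct our arcs. Let $\gamma:=\theta/\pi\in(0,\frac12]$. Define the Mittag-Leffler polynomials $g_j$, of degree $j$, and the function $h$ by
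$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^{w}=\sum_{j\ge0}g_j(w)\zeta^j,\qquad h(\zeta):=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{\gamma}=\sum_{j\ge0}h_j\zeta^j .$$
Then $h_0=1$, $h_1=2\gamma$ and $(j+1)h_{j+1}=2\gamma h_j+(j-1)h_{j-1}$. By induction,
$$0\le h_j\le2\gamma\qquad(j\ge1).\tag{3.2}$$

Given $(x,s)\in F^0$ and $\mu>0$, put
$$\widetilde M:=\mu^{-1}Q_{x^{1/2}}MQ_{x^{1/2}},\qquad \eta:=\mu^{-1}Q_{x^{1/2}}s-e,\qquad \hat q:=e-\widetilde Me.\tag{3.3}$$
The scaled problem has data $(\widetilde M,\hat q+\eta)$. The nearby problem $(\widetilde M,\hat q)$ has $(e,e)$ as its central point for the parameter $1$. Starting from $u_0=v_0=e$, compute
$$(I+\widetilde M)u_j=-h_j\hat q-\sum_{i=1}^{j-1}u_i\circ v_{j-i},\qquad v_j=\widetilde Mu_j+h_j\hat q.\tag{3.4}$$
All these systems have the same nonsingular matrix.

Let $U(\zeta)$, $V(\zeta)$ and $H(\zeta)$ be the sums over $0\le j\le k$ of $u_j\zeta^j$, $v_j\zeta^j$ and $h_j\zeta^j$, respectively. For $\zeta\ge0$ we search along
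$$x_\zeta:=Q_{x^{1/2}}\frac UH,\qquad s_\zeta:=\mu\,Q_{x^{-1/2}}\Big(\frac VH+\eta\Big),\qquad \mu_\zeta:=\frac{\mu}{H^2}.\tag{3.5}$$
Since $V=\widetilde MU+H\hat q$, we have $s_\zeta=Mx_\zeta+q$. For $k=2$ the denominator $H=1+2\gamma\zeta+2\gamma^2\zeta^2$ has no real zero, so the curve lies on a possibly degenerate ellipse.

**Lemma 1.** *If $(x,s)=z(\mu)$, then $(x_\zeta,s_\zeta)=p_\zeta(D)z(\mu)$, where*
$$p_\zeta(\lambda)=\frac1{H(\zeta)}\sum_{j=0}^kg_j\big(\gamma(1-2\lambda)\big)\zeta^j .$$
*In particular, (3.5) is an arc of order $k$.*

*Proof.* Let $\tilde z$ be the central path of $(\widetilde M,\hat q)$, and put $(u,v)=h\,\tilde z(h^{-2})$ with $h=h(\zeta)$. Then $u\circ v=e$ and $v=\widetilde Mu+h\hat q$. Comparing coefficients shows that (3.4) computes the Taylor coefficients of $u$ and $v$. Taylor's formula in $\log\mu$ gives $h\,\tilde z(h^{-2})=h^{1-2D}\tilde z(1)$, so the $j$th coefficient is $g_j(\gamma(1-2D))\tilde z(1)$. Since $\eta=0$, undoing the scaling gives the claim. $\square$

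### 3.1 Arc search algorithm

Each iteration moves along (3.5) and then recenters once. The corrector is the classical primal Newton step [16], in the form also used in [12].

**Algorithm 1.**

- Input: an accuracy $\varepsilon\in(0,1)$, an order $k\ge16$, a point $(x,s)\in F^0$ and $\mu=\mu^0>0$ with $\delta(x,s,\mu)\le k^{-4}$.
- Step 1: If $\mu\le\varepsilon\mu^0$, stop.
- Step 2: Form (3.3) and solve (3.4) for $j=1,\dots,k$.
- Step 3: Replace $(x,s,\mu)$ by $(x_\zeta,s_\zeta,\mu_\zeta)$ at $\zeta=\zeta_k:=1-4(\log k)/k$.
- Step 4: Form (3.3) at the new point and solve $(I+\widetilde M)d=-\eta$. Replace $x$ by $Q_{x^{1/2}}(e+d)$, and then $s$ by $Mx+q$. Return to Step 1.

## 4 Complexity analysis of the algorithm

### 4.1 Technical lemmas

The aim of this subsection is to bound the coefficients in (3.4) independently of $j$, $r$ and the data. We drop the accents, so that $M$ is monotone and $q=e-Me$. The function $h(\zeta)$ maps the unit disc conformally onto $\Omega:=\{h\ne0:|\arg h|<\theta/2\}$. We therefore study the equation
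$$u^{-1}=Mu+hq,\qquad h\in\Omega,\quad u\in\mathcal T.\tag{4.1}$$

**Lemma 2.** *Let $(h,u)$ satisfy (4.1), and let $\phi=-\arg h$. Then*

(i) $\operatorname{tr}\operatorname{Re}(u+u^{-1})\le r(\operatorname{Re}h+1/\operatorname{Re}h)$;

(ii) $\sum_j\sin^2\psi_j\le r\sin^2\phi<1$;

(iii) $M+Q_{u^{-1}}$ *is nonsingular on* $\mathcal V_{\mathbb C}$.

*Proof.* Let $A=\operatorname{Re}u$, $A'=\operatorname{Re}u^{-1}$ and $c=\operatorname{Re}h$. Then $A'-ce=M(A-ce)$, so $\langle A-ce,A'-ce\rangle\ge0$. Since $\langle A,A'\rangle\le r$ by (2.4), part (i) follows.

For the other parts we do not use $q=e-Me$. By (2.3), two scalings bring $u$ to the form $\sum\exp(i\psi_j)c_j$. By (2.1) they preserve the form of (4.1) and the assertion (iii). Multiply (4.1) by $\exp(i\phi)$ and take imaginary parts. This gives
$$Ma=\sum_j\sin(\phi-\psi_j)c_j,\qquad\text{where } a:=\sum_j\sin(\phi+\psi_j)c_j .$$
With $\sigma_j:=\sin^2\psi_j$, monotonicity yields
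$$\Delta:=\langle a,Ma\rangle=r\sin^2\phi-\sum_j\sigma_j\ge0 .$$
This proves (ii).

Suppose that $Mw=-Q_{u^{-1}}w$, where $w=\sum w_jc_j+\sum_{i<j}w_{ij}$ is the Peirce decomposition. Put $\omega_j=\exp(-i(\phi+\psi_j))w_j$. Monotonicity gives $\operatorname{Re}\langle\bar y,My\rangle\ge0$ for all complex $y$. We take $y=w+ta$ with $t\in\mathbb C$, and use the identity
$$\sin(\phi-\psi)-\exp(-2i\psi)\sin(\phi+\psi)=-\exp(-i(\phi+\psi))\sin2\psi .$$
The result is
$$0\le\Delta|t|^2-\sum_j\Big(\sin2\psi_j\operatorname{Re}(\bar t\omega_j)+\cos2\psi_j|\omega_j|^2\Big)-\sum_{i<j}\cos(\psi_i+\psi_j)\|w_{ij}\|_F^2.\tag{4.2}$$

Let $\sigma_1$ be the largest $\sigma_j$. By (ii), $\sigma_i+\sigma_j<1$ for $i\ne j$. Hence $\cos(\psi_i+\psi_j)>0$ for $i\ne j$, and $\cos2\psi_j>0$ for $j\ge2$. If $\sigma_1<\frac12$ or $\omega_1=0$, then (4.2) with $t=0$ gives $w=0$.

In the remaining case, bound the terms with $j\ge2$ by their maxima over $\omega_j$. For all $t$ we obtain
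$$0\le\Gamma|t|^2-\sin2\psi_1\operatorname{Re}(\bar t\omega_1)+(2\sigma_1-1)|\omega_1|^2,\qquad \Gamma:=\Delta+\sum_{j\ge2}\frac{\sigma_j(1-\sigma_j)}{1-2\sigma_j}.$$
The discriminant condition reads $\sigma_1(1-\sigma_1)\le(2\sigma_1-1)\Gamma$. However, $2\sigma_1-1\le\sigma_1$, and $\sigma_1+\sigma_j\le1$ is equivalent to $(2\sigma_1-1)(1-\sigma_j)\le\sigma_1(1-2\sigma_j)$. Therefore
$$(2\sigma_1-1)\Gamma\le\sigma_1\Big(\Delta+\sum_{j\ge2}\sigma_j\Big)=\sigma_1(r\sin^2\phi-\sigma_1)<\sigma_1(1-\sigma_1).$$
This contradiction proves (iii). $\square$

**Lemma 3.** *The series $u(\zeta)=\sum u_j\zeta^j$ and $v(\zeta)=\sum v_j\zeta^j$ defined by (3.4) converge for $|\zeta|<1$. There $v=u^{-1}$, and $(h(\zeta),u(\zeta))$ satisfies (4.1).*

*Proof.* Let $Z$ be the solution set of (4.1). By Lemma 2(iii) and the implicit function theorem, the projection $Z\to\Omega$ is locally biholomorphic.

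The projection is also proper. Indeed, let $h$ range over a compact subset of $\Omega$. Part (ii) gives $\cos^2\psi_j\ge c$ for some $c>0$, and hence $\operatorname{Re}u^{-1}\succeq cA^{-1}$ by (2.4). Part (i) now bounds both $A$ and $A^{-1}$, and (2.3) bounds $\operatorname{Im}u$. So $u$ stays in a compact subset of $\mathcal T$.

Thus $Z$ is a covering of the simply connected domain $\Omega$. Its component through $(1,e)$ is the graph of a holomorphic function. Composing this function with $h(\zeta)$ gives a holomorphic solution on the disc, whose Taylor coefficients satisfy (3.4). $\square$

**Lemma 4.** *We have $\|u_j\|_F\le14$ and $\|v_j\|_F\le14$ for all $j\ge1$. For $0\le\zeta<1$, both $u(\zeta)$ and $v(\zeta)$ are positive definite with spectral norm at most $(1+\zeta)/(1-\zeta)$.*

*Proof.* The coefficients are real. For $y\in\mathcal K$, the function $\langle y,\operatorname{Re}u(\zeta)\rangle$ is nonnegative and harmonic, and the same holds for $v$. Harnack's inequality gives the second assertion.

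For the first, fix $\zeta$ in the disc. Let $A=\operatorname{Re}u=\sum a_if_i$ be a spectral decomposition, and put $y_i=\langle f_i,\sum_j\sin^2\psi_j\,c_j\rangle$. By Lemma 2(ii), $y_i\ge0$ and $\sum y_i\le1$. By (2.4), $\operatorname{tr}\operatorname{Re}v=\sum(1-y_i)/a_i$. For $a>0$ and $0\le y\le1$,
$$a+\frac{1-y}a-2=(1-y)\frac{(a-1)^2}{a}+y(a-2)\ge\frac{(a-1)^2}{1+a}-3y .$$
Let $d=\|A-e\|_F$, so that $1+a_i\le2+d$. Summing over $i$ and using Lemma 2(i), we get
$$d-2\le\frac{d^2}{2+d}\le3+r\Big(\operatorname{Re}h+\frac1{\operatorname{Re}h}-2\Big).$$

Now $1/\operatorname{Re}h=\operatorname{Re}(1/h)/\cos^2\phi\le\frac r{r-1}\operatorname{Re}(1/h)$. Both $\operatorname{Re}h$ and $\operatorname{Re}(1/h)$ have mean $1$ on each circle $|\zeta|=R<1$. Hence the mean of $d$ on such a circle is at most $5+r/(r-1)\le7$. The formula
$$R^ju_j=\frac1\pi\int_0^{2\pi}\big(\operatorname{Re}u(R\exp(it))-e\big)\exp(-ijt)\,dt$$
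gives $\|u_j\|_F\le14$ as $R\to1$.

By (2.4), the sum $\sum\sin^2\psi_j$ is the same for $u$ and $u^{-1}$. So the same argument applies to $v$. $\square$

### 4.2 Convergence analysis

**Lemma 5.** *Let $k\ge16$, $(x,s)\in F^0$ and $\delta(x,s,\mu)\le k^{-4}$. For all $\zeta\in[0,\zeta_k]$ we have $(x_\zeta,s_\zeta)\in F^0$ and $\delta(x_\zeta,s_\zeta,\mu_\zeta)\le k^{-2}$. Moreover,*
$$\mu_{\zeta_k}\le\Big(\frac{4\log k}{k}\Big)^{2\theta/\pi}\mu .$$

*Proof.* Put $\Lambda=(1+\zeta)/(1-\zeta)$. For $\zeta\in[0,\zeta_k]$,
$$\Lambda\le\frac k5,\qquad \sum_{j>k}\zeta^j\le\frac{k^{-3}}{11},\qquad 1\le H\le h\le\Lambda^{1/2}.$$
Up to scaling, $(x_\zeta,s_\zeta,\mu_\zeta)$ equals $(U,V+H\eta,1)$. A further scaling by $u=u(\zeta)$ turns it into $(e+a,e+b,1)$, where
$$a=Q_{u^{-1/2}}(U-u),\qquad b=Q_{u^{1/2}}(V-v+H\eta).$$
By Lemma 4, each of $\|a\|_F$ and $\|b\|_F$ is at most
$$\frac k5\cdot\frac{14}{11}k^{-3}+\Big(\frac k5\Big)^{3/2}k^{-4}\le\frac{k^{-2}}3 .$$
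So the point is interior, and
$$\delta=\|a+Q_{(e+a)^{1/2}}b\|_F\le\|a\|_F+(1+\|a\|_F)\|b\|_F\le k^{-2}.$$

Let $\Lambda'=k/(4\log k)\ge1.44$. At $\zeta=\zeta_k$ we have $\Lambda=2\Lambda'-1\ge1.3\Lambda'$, and so $h\ge\Lambda'^{\gamma}+\gamma/4$. By (3.2), $H\ge h-2\gamma k^{-3}/11\ge\Lambda'^\gamma$. This gives the bound on $\mu_{\zeta_k}$. $\square$

By (2.2), the whole arc in Lemma 5 satisfies $\lambda_{\min}(Q_{x^{1/2}}s)\ge\frac14\langle x,s\rangle/r$. It therefore lies in every wide neighborhood $\mathcal N(\tau,\beta)$ used in [15].

**Lemma 6.** *If $\delta=\delta(x,s,\mu)<1$, then Step 4 produces a point of $F^0$ with proximity at most $\delta^2$.*

*Proof.* Monotonicity gives $\|d\|_F\le\|\eta\|_F=\delta$. The new scaled point is $(e+d,\;e+\eta+\widetilde Md)=(e+d,e-d)$. Its proximity is $\|d^2\|_F\le\delta^2$. $\square$

In particular, $O(\log\log k)$ corrector steps turn any point with $\delta\le\frac12$ into an admissible input.

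### 4.3 Iteration bound

**Theorem 1.** *For $k\ge16$, Algorithm 1 keeps its iterates in $F^0$ and stops after at most*
$$\left\lceil\frac{\pi\sqrt r}{4\log\big(k/(4\log k)\big)}\,\log\varepsilon^{-1}\right\rceil$$
*iterations, with $\langle x,s\rangle\le(1+k^{-4})r\varepsilon\mu^0$. Furthermore,*
$$\rho_k\le\Big(\frac{5\log k}{k}\Big)^{2\theta/\pi}.\tag{4.3}$$

*Proof.* Lemmas 5 and 6 maintain $\delta\le k^{-4}$. The iteration bound follows from Lemma 5 and $\theta\ge2/\sqrt r$, and the bound on the gap follows from (2.2).

By Lemmas 1 and 5, the polynomial $p_{\zeta_k}$ is safe. By (2.2), its gap ratio is at most $(4\log k/k)^{2\theta/\pi}(1+k^{-2}r^{-1/2})$. Since $r^{-1/2}\le2\theta/\pi$ and $\exp(k^{-2})\le5/4$, this implies (4.3). $\square$

**Corollary 1.** *With $k=\max\{16,\lceil\sqrt r\,\rceil\}$, Algorithm 1 needs $O(\lceil\sqrt r\log\varepsilon^{-1}/\log r\rceil)$ iterations.*

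An iteration uses two factorizations, $k+1$ back-substitutions and $O(k^2)$ Jordan products. In the usual coordinates a Jordan product costs $O(n^2)$ operations. For this choice of $k$, the additional work is therefore $O(n^3)$, the order of one dense factorization.

## 5 Optimality of the arcs

In this section $e$ is Euler's number, $\partial=d/dt$, and $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. The letters $c$ and $C$ denote positive absolute constants. For a polynomial (3.1) we put
$$m:=p(1),\qquad T:=\frac{2\theta}{\pi}\log(23k).$$
Note that $T\ge\theta$.

### 5.1 Two test problems

We define two problems on $\mathbb R^r$ with skew-symmetric $M$. They are transferred to $\mathcal V$ by identifying $\mathbb R^r$ with the span of a Jordan frame and putting $M=0$ on its orthogonal complement. By uniqueness, this does not change their central paths.

For skew-symmetric $M$, the gap equals the linear function $\langle q,x\rangle$. Hence *the gap ratio at $p(D)z(\mu)$ is exactly $m$.*

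The first problem is
$$s_1=x_2+\dots+x_r-r,\qquad s_j=1-x_1\quad(j\ge2).\tag{5.1}$$
It expresses the maximization of $x_1$ over $[0,1]$, with the upper bound repeated $r-1$ times. Let $f(\mu)=1+\mu-\sqrt{1-2\mu\cos\theta+\mu^2}$. Substitution shows that on the central path
$$x_1=1-f/2,\qquad s_1=r(\mu-f/2),\qquad s_j=f/2\quad(j\ge2).$$
Put
$$g(t):=e^{-t/2}f(e^t)=2\cosh(t/2)-\sqrt{2\cosh t-2\cos\theta}.$$
If $p(D)z(\mu)$ is feasible for all $\mu>0$, then
$$0\le p(\tfrac12+\partial)g(t)\le2\min\{e^{-t/2},\,me^{t/2}\}\qquad(t\in\mathbb R).\tag{5.2}$$

The second problem is defined for $r\ge4$. With $b=(r-2)^{-1/2}$, it is
$$s_1=x_2+\dots+x_r-(r-2),\qquad s_2=b-x_1,\qquad s_j=1-x_1\quad(j\ge3).\tag{5.3}$$
On its central path write $s_2=bG$ and $x_1=b(1-G)$, where $0<G(\mu)<1$. The centrality equations give
$$\frac1G-\frac1{1-G}=\frac1b\Big(\frac1\mu-\frac1{1-x_1}\Big)=\frac{\mu^{-1}-1}{b}+O(1),\tag{5.4}$$
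uniformly in $\mu$ and $r$. Feasibility of $p(D)z(\mu)$ for all $\mu>0$ implies
$$0\le p(D)G\le1.\tag{5.5}$$

We say that $p$ *passes the tests* if it satisfies (5.2) and, when $r\ge4$, also (5.5). Safe polynomials pass the tests. The set of polynomials that pass is convex and contains $1$.

### 5.2 Technical lemmas

**Lemma 7.** *Let $K:=(\frac14-\partial^2)g$. For real $\xi$,*
$$c\,e^{-\theta|\xi|}\le\hat K(\xi)=(\tfrac14+\xi^2)\hat g(\xi)\le2 .$$

*Proof.* Differentiation gives $K=\sin^2\theta\,(2\cosh t-2\cos\theta)^{-3/2}>0$. By (5.2) with $p=1$, we have $0\le g\le2e^{-|t|/2}$. Thus $|\hat K|\le\hat g(0)/4\le2$.

For the lower bound, write
$$g(t)=2\cosh\tfrac t2\,\Big(1-\sqrt{1-\cos^2\tfrac\theta2\big/\cosh^2\tfrac t2}\,\Big).$$
This function is holomorphic in the strip $0\le\operatorname{Im}t\le2\pi$ outside the segment $i[\theta,2\pi-\theta]$. It decays exponentially and satisfies $g(t+2\pi i)=-g(t)$. At a point $i\phi$ of the segment, its right boundary value minus its left one is $-2i\sqrt{2\cos\theta-2\cos\phi}$. Integrating $g(t)e^{i\xi t}$ around the strip, and using that $g$ is even, we find
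$$(1+e^{-2\pi\xi})\,\hat g(\xi)=2\int_\theta^{2\pi-\theta}\sqrt{2\cos\theta-2\cos\phi}\;e^{-\xi\phi}\,d\phi .$$
For $\phi=\theta+w$ with $0\le w\le\pi/2$, the square root is at least $2\sin(w/2)$. Hence, for $\xi\ge0$,
$$\hat g(\xi)\ge e^{-\theta\xi}\int_0^{\pi/2}2\sin(w/2)e^{-\xi w}dw\ge\frac{c\,e^{-\theta\xi}}{\frac14+\xi^2}.$$
Since $\hat g$ is even, the proof is finished. $\square$

The next lemma is where $\log k$ and the constant $2/\pi$ enter.

**Lemma 8.** *Let $j\in\{0,2\}$, and let $P$ be a polynomial of degree at most $k$ with $|P(i\xi)|\le N|1+i\xi|^je^{\theta|\xi|}$ for real $\xi$. Then, for real $\lambda$ and $\xi$,*
$$|P(\lambda+i\xi)|\le2N\,\big|1+|\lambda|+i\xi\big|^j\,e^{\theta|\xi|+T|\lambda|}.$$

*Proof.* Let $\omega(x)=x$ for $0\le x\le3k$, and $\omega(x)=3k(1+\log(x/3k))$ for $x\ge3k$. This function is increasing and concave, and therefore subadditive.

Apply Chebyshev's growth inequality to the interval $|\xi|\le k/\theta$. For $\theta|\xi|\ge k$ it gives $|P(i\xi)|\le N|1+i\xi|^je^k(2\theta|\xi|/k)^k$. Since $1+\log6<3$, it follows that
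$$|P(i\xi)|\le N|1+i\xi|^je^{\omega(\theta|\xi|)}\qquad(\xi\in\mathbb R).$$

In either half-plane, $\log|P|$ is at most the Poisson integral of its values on the imaginary axis. The Poisson integral of $\log|1+i\xi|$ is $\log|1+|\lambda|+i\xi|$. Put $y=\theta|\lambda|$. By subadditivity, the Poisson integral of $\omega(\theta|\xi|)$ is at most $\theta|\xi|$ plus
$$\frac2\pi\int_0^\infty\frac{y\,\omega(x)}{x^2+y^2}dx\le\frac{2y}\pi\Big(\log\Big(1+\frac{3k}y\Big)+2\Big)\le\frac{2y}\pi\log(3e^2k)+\frac2\pi .$$
Finally, $3e^2<23$ and $e^{2/\pi}<2$. $\square$

**Lemma 9.** *If $p$ satisfies (5.2), then $m\ge c\,e^{-T}$.*

*Proof.* By (5.2), $m\ge0$ and the $L^1$ norm of $p(\frac12+\partial)g$ is at most $8\sqrt m$. Hence $|p(\frac12+i\xi)|\,\hat g(\xi)\le8\sqrt m$. Lemma 7 now gives
$$|p(\tfrac12+i\xi)|\le C\sqrt m\,(1+\xi^2)e^{\theta|\xi|}.$$
Lemma 8, with $j=2$, $\lambda=-\frac12$ and $\xi=0$, yields $1=p(0)\le C\sqrt m\,e^{T/2}$. $\square$

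Lemma 9 is sufficient when $T\to\infty$. When $T$ is bounded, which includes all orders polynomial in $r$, the constant $c$ loses too much. For that range we write
$$p(\lambda)=1-(1-m)\lambda+\lambda(\lambda-1)\,W(\lambda-\tfrac12),\tag{5.6}$$
where $W$ is a polynomial.

**Lemma 10.** *If $p$ satisfies (5.2) and $0\le1-m\le2T$, then*
$$|W(\lambda+i\xi)|\le C\big(|W(0)|+T^2\big)e^{\theta|\xi|+T|\lambda|}.$$

*Proof.* Let $N=\max_\xi|W(i\xi)|e^{-\theta|\xi|}$, attained at $\xi_0$. By Lemma 8 it suffices to prove $N\le C(|W(0)|+T^2)$. We may assume $N>0$.

Put $\sigma=2\sin(\theta/2)\le T$ and
$$E(t):=2e^{-|t|/2}-g(t)=\frac{\sigma^2}{\sqrt{4\sinh^2(t/2)+\sigma^2}+2\sinh(|t|/2)} .$$
Then $0\le E\le\sigma^2/(\sigma+|t|)$ and $\int|E'|=2\sigma$.

Let $\ell(\lambda)=1-(1-m)\lambda$. By (5.6), $p(\frac12+\partial)g=\ell(\frac12+\partial)g-W(\partial)K$. The function $\ell(\frac12+\partial)(2e^{-|t|/2})$ equals $2e^{-t/2}$ for $t>0$ and $2me^{t/2}$ for $t<0$. So the upper bound in (5.2) gives
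$$W(\partial)K\ge-\ell(\tfrac12+\partial)E\ge-E-(1-m)|E'|\qquad(t\ne0).\tag{5.7}$$

Let $c_1\in(0,1)$ be an absolute constant, to be chosen below, and put $B=c_1/T$. The Fejér function $\varphi(t)=(\sin(Bt/2)/(Bt/2))^2$ is the Fourier transform of a probability measure $\pi_B$ on $[-B,B]$. Since $0\le\varphi\le\min\{1,4/(Bt)^2\}$,
$$\int\big(E+(1-m)|E'|\big)\varphi\le2\sigma^2\Big(\log\Big(1+\frac1{B\sigma}\Big)+2\Big)+4\sigma T\le\frac{CT^2}{c_1}.$$
By (5.7), the same bound holds for the integral of $\varphi$ against the negative part of $W(\partial)K$. Using $|\hat K|\le2$, we obtain
$$\begin{aligned}\Big|\int W(i\xi_0+i\xi)\hat K(\xi_0+\xi)\,d\pi_B(\xi)\Big|&\le\int|W(\partial)K|\,\varphi\\&\le\int\big(W(\partial)K\big)\varphi+\frac{CT^2}{c_1}\le2\max_{|\xi|\le B}|W(i\xi)|+\frac{CT^2}{c_1}.\end{aligned}\tag{5.8}$$

Lemma 8 and Cauchy's estimate on discs of radius $1/T$ give $|W'(i\xi)|\le2e^2NTe^{\theta|\xi|}$. Thus, for $|\xi|\le B$,
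$$\Big|\frac{W(i\xi_0+i\xi)}{W(i\xi_0)}-1\Big|\le2e^3c_1,\qquad |W(i\xi)-W(0)|\le2e^3c_1N .$$
Suppose $2e^3c_1\le\frac12$. By Lemma 7, the left side of (5.8) is then at least $cN$, with $c$ independent of $c_1$. The right side is at most $2|W(0)|+4e^3c_1N+CT^2/c_1$. Taking $c_1$ small enough proves the claim. $\square$

### 5.3 The optimal factor

**Lemma 11.** *For every $\kappa\in(0,1]$ there is $k_0$, independent of $r$, such that for $k\ge k_0$ every polynomial (3.1) that passes the tests has $m>e^{-(1+\kappa)T}$.*

*Proof.* Suppose not. Then there is a sequence of triples $(k,r,p)$, with $k\to\infty$, for which $p$ passes the tests and $m\le e^{-(1+\kappa)T}$. All limits below are taken along this sequence or a subsequence.

By Lemma 9, $T$ is bounded. Hence $\theta\to0$ and $r\to\infty$, and we may assume $T\to T_*\in[0,\infty)$. After replacing $p$ by a convex combination of $p$ and $1$, we may also assume $m=e^{-(1+\kappa)T}$. Then Lemma 10 applies, and
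$$\frac{1-m}T\to d:=\int_0^{1+\kappa}e^{-T_*t}dt.\tag{5.9}$$

*The limit of the polynomials.* Put
$$a=\frac{T^2}{|W(0)|+T^2},\qquad \Phi(w)=\frac{W(w/T)}{|W(0)|+T^2}.$$
Then $a+|\Phi(0)|=1$. Since $\theta/T\to0$, Lemma 10 and Montel's theorem give limits $a\to a_*$ and $\Phi\to\Phi_*$, the latter locally uniform. They satisfy
$$|\Phi_*(w)|\le Ce^{|\operatorname{Re}w|},\qquad a_*+|\Phi_*(0)|=1 .$$
By the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1], there is a distribution $\nu$ supported in $[-1,1]$ with $\hat\nu(\xi)=\Phi_*(i\xi-T_*/2)$. By (5.6), locally uniformly in $w$,
$$a\,p(w/T)\to a_*(1-dw)+w(w-T_*)\,\Phi_*(w-T_*/2).\tag{5.10}$$

*The limit of the second test.* Let $\chi$ be the indicator function of $(0,\infty)$. Since $T$ is bounded and $T/b\to\infty$, equation (5.4) shows that $G(e^{Tt})\to\chi(t)$ for every $t\ne0$. By (5.5),
$$0\le a\,p(\partial/T)\,[G(e^{Tt})]\le a .$$
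Integrate this against a nonnegative Schwartz function $\varphi$ whose Fourier transform has compact support, and move the derivatives onto $\varphi$. By (5.10), the functions $a\,p(-\partial/T)\varphi$ converge in the Schwartz space. In the limit we get $0\le\langle Y,\varphi\rangle\le a_*\int\varphi$, where
$$Y:=a_*\chi-a_*d\,\delta_0+\nu'-T_*\nu$$
and $\delta_0$ is the Dirac mass. Letting $\varphi$ run through the translates of an approximate identity shows that $Y$ is a function with $0\le Y\le a_*$.

*Conclusion.* If $a_*=0$, then $\nu'=T_*\nu$. As $\nu$ has compact support, this forces $\nu=0$, which contradicts $|\Phi_*(0)|=1$. Hence $a_*>0$.

The function $Y-a_*\chi$ is supported in $[-1,1]$, and $\nu'-T_*\nu$ annihilates $e^{-T_*t}$. Therefore
$$-a_*d=\int_{-1}^1(Y-a_*\chi)\,e^{-T_*t}dt\ge-a_*\int_0^1e^{-T_*t}dt .$$
This contradicts (5.9). $\square$

We can now state the main result, which contains (1.2).

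**Theorem 2.** *For every $\kappa>0$ there is $k_0(\kappa)$ such that, for every EJA of rank $r\ge2$ and every $k\ge k_0(\kappa)$,*
$$k^{-(1+\kappa)2\theta/\pi}\le\rho_k\le\Big(\frac{5\log k}k\Big)^{2\theta/\pi}.$$
*Moreover, for every arc of order $k$ there is a central point of (5.1) or (5.3) with the following property. Up to the parameter at which the arc first leaves the feasible set, the gap ratio stays at least $k^{-(1+\kappa)2\theta/\pi}$.*

*Proof.* The upper bound is (4.3). Let $m_0=k^{-(1+\kappa)2\theta/\pi}$, and apply Lemma 11 with a smaller value of $\kappa$ to absorb the factor $23$. For large $k$, every polynomial that passes the tests then has $p(1)>m_0$. Since $p(1)$ is the gap ratio on both test problems, $\rho_k\ge m_0$.

Now let $p_\alpha$ be an arc. If $p_\alpha(1)>m_0$ for all $\alpha$, there is nothing to prove. Otherwise take the first $\alpha$ with $p_\alpha(1)=m_0$. This polynomial fails a test, so $p_\alpha(D)z(\mu)$ is infeasible for one of the two problems and some $\mu$. That central point has the stated property. $\square$

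An arc of order $k$ is also an arc of every higher order, so small orders are covered as well.

**Corollary 2.** *There is an absolute constant $C$ such that $1-\rho_k\le C(\log k)/\sqrt r$ for all $k\ge2$ and $r\ge2$. In particular, no fixed-coefficient ellipse guarantees a step of larger order than $1/\sqrt r$.*

## 6 Concluding remarks

We have found, to leading order, the best reduction of the gap that a fixed combination of $k$ derivatives of the central path can guarantee for monotone SCLCPs. To this order the answer depends on the cone only through its rank. It is also the same whether the arc must stay in a narrow neighborhood, in a wide one, or merely in the cone.

The choice of parameter along the arc matters. For $r\ge3$, the Taylor series in $\mu$ of problem (5.1) at $\mu=1/\cos\theta$ diverges beyond the relative step $\sin\theta<2/\sqrt r$. The arcs (3.5) use the same derivatives and go a factor of order $\log k$ further.

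The lower bound concerns a single step and coefficients that do not depend on the data. It does not show that a whole run must be long. It also does not cover Padé approximants or a search over the span of the derivatives, and we leave the guaranteed step of those methods open. The analysis of Algorithm 1 assumes exact arithmetic.
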